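# A Short Proof of the Limit Theorem for Generalized Cross Validation in Fixed-Order Regularized System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Mu, Chen and Ljung on the generalized cross validation (GCV) hyperparameter estimator. The model is a finite impulse response of fixed order, the normalized Gram matrix of the regressors has a positive definite limit, and the noise is white with mean square converging to its variance (for example, i.i.d.). One exact identity reduces the limit of the centered GCV criterion at a nonsingular kernel to the convergence of a single matrix inverse. For a continuous positive definite parameterization on a compact set, it follows directly that the GCV estimate converges almost surely to the minimizers of the limiting mean squared error criterion. Examples show that the conditions left implicit in the original statement cannot simply be deleted.

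**Keywords:** Regularized system identification, Generalized cross validation, Hyperparameter estimation, Almost sure convergence

## 1. INTRODUCTION

Kernel-based regularization estimates an impulse response by penalized least squares (Pillonetto and De Nicolao, 2010; Chen et al., 2012). The user chooses a family of kernel matrices, and the data select a member of the family through a hyperparameter. Generalized cross validation (GCV) (Golub et al., 1979) is a standard rule for this selection.

For a fixed model order, Mu et al. (2018a) identified the criterion $W_y$ that governs the prediction mean squared error (MSE) in large samples, and showed that Stein's unbiased risk estimator (SURE) minimizes it asymptotically. Mu et al. (2018b, Theorem 1) obtained the same conclusion for GCV. Their proof expands the GCV denominator in a Taylor series and computes three separately normalized limits, using auxiliary limits that involve the inverse of an $N\times N$ matrix, where $N$ is the data length. It then invokes a convergence theorem for extremum estimators (Ljung, 1999, Theorem 8.2), which rests on uniform convergence over a compact set.

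The result was revisited by Mu et al. (2021); see also Mu and Chen (2024). The former paper proves convergence in probability, centering the criterion by three terms of the same series and treating the minimizers by a separate lemma. Ju et al. (2025, Remark 2) express GCV through the least squares estimate, up to an asymptotically negligible term.

In this paper, the centered criterion is computed exactly. All diverging terms cancel in the resulting formula, so only the limit of one matrix of fixed size remains to be found. That limit is unaffected if the kernel varies with $N$ and converges. We may therefore insert the GCV estimate itself and pass to the limit in the inequality that defines it. No series, remainder bound, uniform convergence estimate or theorem on extremum estimators is needed.

Section 2 fixes the model and the assumptions. Section 3 states and proves the theorem. Section 4, which the proof does not use, examines the hypotheses and treats kernels with an unrestricted scale factor. Section 5 concludes.

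## 2. REGULARIZED FIR MODEL ESTIMATION

### 2.1 Problem Statement

As in Mu et al. (2018b), the data are described by a finite impulse response (FIR) model of fixed order $n$,
$$y(t)=\phi^T(t)\theta_0+v(t),\qquad \phi(t)=[u(t-1),\dots,u(t-n)]^T .$$
Stacking $t=1,\dots,N$ gives
$$Y=\Phi\theta_0+V. \tag{1}$$

**Assumption 1.** The input is deterministic, and $\Sigma_N=\Phi^T\Phi/N$ converges to a positive definite matrix $\Sigma$.

**Assumption 2.** The $v(t)$ are uncorrelated, with mean zero and variance $0<\sigma^2<\infty$, and $V^TV/N\to\sigma^2$ almost surely.

Every i.i.d. noise with this mean and variance satisfies Assumption 2, by the strong law of large numbers. A random input that is independent of the noise, with $\Sigma_N\to\Sigma$ almost surely, is covered by conditioning on it. Throughout, $N>n$ is large enough for $\Sigma_N$ to be invertible.

### 2.2 Least Squares and Its Regularization

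The least squares estimate, its residual and the associated variance estimate are
$$\hat\theta=(\Phi^T\Phi)^{-1}\Phi^TY,\qquad e=Y-\Phi\hat\theta,\qquad \hat\sigma^2=\|e\|^2/N .$$
Thus $\Phi^Te=0$ and $N\hat\sigma^2=Y^TY-Y^T\Phi(\Phi^T\Phi)^{-1}\Phi^TY$.

For a kernel matrix $P\in\mathbb R^{n\times n}$, put $Q=\Phi P\Phi^T+\sigma^2I_N$. The regularized estimate is $P\Phi^TQ^{-1}Y$, and its fitted output is $HY$, where
$$H=\Phi P\Phi^TQ^{-1}=I_N-\sigma^2Q^{-1}. \tag{2}$$

### 2.3 Kernel Parameterization

The kernel is selected from a family $P(\eta)$, $\eta\in\Omega\subset\mathbb R^p$. Examples are the ridge kernel $cI_n$ and the tuned-correlated (TC) kernel $P_{kj}=c\alpha^{\max(k,j)}$ of Chen et al. (2012). Both are positive definite for $c>0$ and $0<\alpha<1$.

## 3. HYPERPARAMETER ESTIMATION

A GCV estimate $\hat\eta_N$ is any minimizer over $\Omega$ of $\mathcal F_{\rm GCV}(P(\eta))$, where
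$$\mathcal F_{\rm GCV}(P)=\frac{\|Y-HY\|^2}{(1-\operatorname{Tr}(H)/N)^2}. \tag{3}$$
The same points minimize the centered criterion
$$J_N(P)=N\Big(\mathcal F_{\rm GCV}(P)-N\hat\sigma^2\,(1+2n/N)\Big), \tag{4}$$
because $\hat\sigma^2$ does not involve $P$.

The limiting MSE criterion of Mu et al. (2018a) is
$$W_y(P)=\sigma^4\theta_0^TP^{-T}\Sigma^{-1}P^{-1}\theta_0-2\sigma^4\operatorname{Tr}(\Sigma^{-1}P^{-1}). \tag{5}$$
Let $\Omega^*$ be the set of minimizers of $W_y(P(\eta))$ over $\Omega$. When this set is a single point, we call the point $\eta_y^*$.

The only probabilistic fact we need is the classical consistency of least squares. We include a proof for completeness.

**Lemma 1.** Under Assumptions 1 and 2, $\hat\theta\to\theta_0$ and $\hat\sigma^2\to\sigma^2$ almost surely.

**Proof.** Put $z_N=\Phi^TV/N$. Then
$$\hat\theta=\theta_0+\Sigma_N^{-1}z_N,\qquad \hat\sigma^2=V^TV/N-z_N^T\Sigma_N^{-1}z_N,$$
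so it suffices to show that $z_N\to0$. Since $E\|z_N\|^2=\sigma^2\operatorname{Tr}(\Sigma_N)/N$ is summable over the squares, $z_{k^2}\to0$ almost surely. For $m=k^2\le N<(k+1)^2$, we have $m/N\to1$, and the Cauchy–Schwarz inequality gives
$$\Big\|z_N-\frac mNz_m\Big\|^2\le\Big(\operatorname{Tr}\Sigma_N-\frac mN\operatorname{Tr}\Sigma_m\Big)\frac{V^TV}{N}\to0. \qquad\blacksquare$$

**Theorem 1.** Under Assumptions 1 and 2, the following statements hold with probability one.

(a) For every nonsingular $P$ and every sequence $P_N\to P$, in particular for $P_N=P$,
$$J_N(P_N)\to W_y(P)+3n^2\sigma^2. \tag{6}$$

(b) Let $P(\eta)$ be continuous, symmetric and positive definite on $\Omega$. Then every cluster point in $\Omega$ of a sequence of GCV estimates belongs to $\Omega^*$. If $\Omega$ is compact, or more generally if the estimates eventually stay in a compact subset of $\Omega$, then $\operatorname{dist}(\hat\eta_N,\Omega^*)\to0$. If the minimizer is unique, this says that $\hat\eta_N\to\eta_y^*$.

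**Remark 1.** Part (a) with $P_N=P$, together with part (b), is Theorem 1 of Mu et al. (2018b). Their statement does not list continuity, compactness or the convergence of $V^TV/N$, but their proof relies on them. It uses $\hat\sigma^2\to\sigma^2$, and it cites Ljung's theorem, which concerns continuous criteria on a compact set and gives convergence to the set of minimizers. Mu et al. (2018a) also take $\Omega$ to be compact. Section 4.1 shows that the statement becomes false if any one of the three conditions is deleted.

**Proof.** Fix a realization for which the limits in Lemma 1 hold.

(a) Write $Q$ and $H$ for the matrices built from $P_N$. Since $P\Sigma$ is invertible, the $n\times n$ matrix
$$D=\sigma^2\Big(P_N\Sigma_N+\frac{\sigma^2}{N}I_n\Big)^{-1}$$
exists for large $N$ and converges to $\sigma^2\Sigma^{-1}P^{-1}$. Put
$$a=(D\hat\theta)^T\Sigma_N(D\hat\theta),\qquad b=\operatorname{Tr}D,\qquad h=\operatorname{Tr}H .$$

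By its definition, $Q$ equals $\sigma^2$ times the identity on $\ker\Phi^T$, and $Q\Phi D=N\sigma^2\Phi$. Hence $Q$ is invertible, and $I_N-H=\sigma^2Q^{-1}$ fixes the $(N-n)$-dimensional space $\ker\Phi^T$ pointwise and sends $\Phi\theta$ to $\Phi D\theta/N$. Applying this map to the orthogonal sum $Y=e+\Phi\hat\theta$, and taking its trace, we obtain
$$\|Y-HY\|^2=N\hat\sigma^2+\frac aN,\qquad h=n-\frac bN. \tag{7}$$

The second equation turns (4) into $J_N=N\mathcal F_{\rm GCV}-N^2\hat\sigma^2(1+2h/N)-2\hat\sigma^2b$. Insert the first equation, and use $1-(1+2x)(1-x)^2=x^2(3-2x)$ with $x=h/N$. This gives the exact identity
$$\boxed{\;J_N(P_N)=\frac{a+\hat\sigma^2h^2\,(3-2h/N)}{(1-h/N)^2}-2\hat\sigma^2b\;} \tag{8}$$
Now $D\to\sigma^2\Sigma^{-1}P^{-1}$ and Lemma 1 give
$$a\to\sigma^4\theta_0^TP^{-T}\Sigma^{-1}P^{-1}\theta_0,\qquad b\to\sigma^2\operatorname{Tr}(\Sigma^{-1}P^{-1}),\qquad h\to n,$$
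and (6) is read off from (8).

(b) Suppose that $\hat\eta_N\to\bar\eta\in\Omega$ along a subsequence. For each $\eta\in\Omega$,
$$J_N(P(\hat\eta_N))\le J_N(P(\eta)).$$
Applying (a) to both sides along the subsequence yields $W_y(P(\bar\eta))\le W_y(P(\eta))$. Thus $\bar\eta\in\Omega^*$. If the estimates stay in a compact subset of $\Omega$, every subsequence has such a cluster point, so $\operatorname{dist}(\hat\eta_N,\Omega^*)\to0$. ■

**Remark 2.** The ingredients have known origins. Splitting along the range of $\Phi$ underlies the singular value form of GCV in Golub et al. (1979). The matrix $D$ equals $\sigma^2\Sigma_N^{-1}S^{-1}$, where $S=P_N+\sigma^2(\Phi^T\Phi)^{-1}$ is the matrix used by Mu et al. (2018a) and Ju et al. (2025). The remainder $(1-x)^{-2}-1-2x$ is also isolated by Flynn et al. (2013). Lemma 1 uses Rajchman's subsequence method (Chung, 2001, Section 5.1), and part (b) is the usual argument for continuously convergent functions (Rockafellar and Wets, 1998, Chapter 7). The simplification here comes from stating (8) exactly and using it with varying kernels, so that one limit gives both parts of the theorem.

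## 4. EXAMPLES

### 4.1 Role of the Hypotheses

Let $n=1$, $u(t)\equiv1$ and $\theta_0=\sigma^2=1$. Then $W_y(P)=P^{-2}-2P^{-1}$, whose only minimizer is $P=1$.

*Noise.* Let the $v(t)$ be independent, equal to $\pm t$ with probability $1/(2t^2)$ each, and zero otherwise. This is white noise of unit variance, yet by the Borel–Cantelli lemma it is eventually zero almost surely. Hence $\hat\theta\to1$ and $\hat\sigma^2\to0$. By (8), $J_N(1)\to1$, whereas the right side of (6) is $2$.

*Compactness.* Now let the $v(t)$ be independent fair signs, with partial sums $\xi_N$. Then $\hat\theta=1+\xi_N/N$, $\hat\sigma^2=1-(\xi_N/N)^2$ and $b=1/(P+1/N)$. By (7),
$$\mathcal F_{\rm GCV}(P)=N^3\,\frac{N^2\hat\sigma^2+\hat\theta^2b^2}{\big(N(N-1)+b\big)^2}.$$
The derivative in $b$ has the sign of $(N-1)\hat\theta^2b-N\hat\sigma^2$. For large $N$, the unique minimizer over $P>0$ is therefore
$$\hat P_N=1+\frac{2(\xi_N-1)}{N-\xi_N}.$$
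Almost surely $\hat P_N\to1$. Also $\hat P_N>1$ infinitely often, because $\limsup\xi_N=\infty$.

Take $\Omega=[-1,1]\cup[2,\infty)$, with $P(\eta)=1/(1+\eta^2)$ on the first interval and $P(\eta)=1+1/\eta$ on the second. This family is continuous and positive, and $\eta_y^*=0$ is unique and interior. For large $N$ with $\hat P_N>1$, however, the only GCV estimate is $1/(\hat P_N-1)$. Along these $N$ it tends to infinity.

*Continuity.* Keep the fair signs and the first interval. Replace the second interval by $[2,3]$, with $P(\eta)=(5-\eta)/2$ for $2\le\eta<3$ and $P(3)=3/2$. Then $\Omega$ is compact and $\eta_y^*=0$ is still unique, but $\hat\eta_N\to3$ along the same subsequence.

### 4.2 Kernels with a Free Scale Factor

When $\eta_y^*$ is unique, the condition in Theorem 1(b) that the estimates stay in a compact subset of $\Omega$ is also necessary. Indeed, a convergent sequence together with its limit forms a compact set. Identity (8) verifies the condition for the following noncompact families.

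**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\theta_0\ne0$. Suppose that $P(c,\alpha)=cK(\alpha)$ on $\Omega=(0,\infty)\times A$, where $A$ is compact and $K$ is continuous, symmetric and positive definite. Then, almost surely, GCV estimates exist for large $N$, they stay in a compact subset of $\Omega$, and $\operatorname{dist}(\hat\eta_N,\Omega^*)\to0$.

**Proof.** By (5), $W_y(cK(\alpha))<0$ for fixed $\alpha$ and large $c$. Fix such a point $\eta_0$. By (6), $\lim J_N(P(\eta_0))<3n^2\sigma^2$.

We claim that, for some $\delta\in(0,1)$ and all large $N$, every point with $c\notin[\delta,1/\delta]$ has a larger value of $J_N$ than $\eta_0$. Otherwise, along a subsequence, there are kernels $P_N=c_NK(\alpha_N)$ with $J_N(P_N)\le J_N(P(\eta_0))$, with $\alpha_N\to\alpha\in A$, and with $c_N\to\infty$ or $c_N\to0$.

If $c_N\to\infty$, then $D\to0$. So (8) gives $J_N(P_N)\to3n^2\sigma^2$, a contradiction.

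If $c_N\to0$, put $\tau=c_N+\sigma^2/N\to0$, and pass to a further subsequence with $c_N/\tau\to\lambda\in[0,1]$. Since $K(\alpha)\Sigma$ has positive eigenvalues,
$$\tau D\to\sigma^2\big(\lambda K(\alpha)\Sigma+(1-\lambda)I_n\big)^{-1}.$$
As $\theta_0\neq0$, the quantity $\tau^2a$ has a positive limit, while $\tau b$ is bounded. For a positive definite kernel, $0\le h\le n$. Hence (8) gives $J_N(P_N)\ge a-2\hat\sigma^2b\to\infty$, again a contradiction.

This proves the claim. The continuous criterion therefore attains its minimum, all minimizers lie in $[\delta,1/\delta]\times A$, and Theorem 1(b) applies. ■

Proposition 1 covers the TC kernel with any $c>0$ and with $\alpha$ in a compact subset of $(0,1)$. For ridge regression over all $c>0$, it gives $\hat c_N\to\theta_0^T\Sigma^{-1}\theta_0/\operatorname{Tr}(\Sigma^{-1})$ almost surely.

## 5. CONCLUSION

Under Assumptions 1 and 2, the limit of the centered GCV criterion at a nonsingular kernel follows from identity (8) and the consistency of least squares. For continuous positive definite kernel families on compact sets, the same limit shows that GCV asymptotically minimizes $W_y$. This recovers the theorem of Mu et al. (2018b) without an asymptotic expansion or a theorem on extremum estimators.
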